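# Barren plateaus of the deep QAOA on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement cost of estimating gradients in the quantum approximate optimization algorithm (QAOA) is set by the second moments of the Fourier coefficients of its cost function. For deep circuits these moments are usually taken from a 2-design assumption, which symmetries can invalidate. We study the limit of large depth for MaxCut on all connected graphs with $N\ge16$ vertices other than paths and cycles. We show that the circuit becomes Haar random in a classical group on one invariant subspace. Our main result is that the gradients are then superpolynomially small unless the graph has $N^{\Omega(N)}$ automorphisms. This threshold is sharp and requires no assumption on degrees, density or randomness. Graphs that escape the plateau consist almost entirely of small interchangeable blocks, and MaxCut on them can be solved classically in time $2^{N^{o(1)}}$. For broad classes of sparse graphs we prove exponential decay.

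## 1 Introduction

Variational quantum algorithms are commonly trained with gradients estimated from repeated measurements. The required number of measurement rounds grows as the gradients shrink, and on a barren plateau [3] it becomes prohibitive. It is therefore important to know in advance which problem instances have measurable gradients.

Bittel, Watty and Kliesch [1] showed that the best linear gradient estimator is determined by a prior, namely the second moments of the Fourier coefficients of the cost function. For the deep QAOA [2] they computed this prior from an *ergodic assumption*, which replaces the random circuit by a unitary 2-design. Their simulations agreed with the prediction on connected graphs without automorphisms. They attributed the larger gradients in their full ensemble to disconnected and symmetric graphs.

This observation leaves three questions open:

1. What replaces the ergodic assumption on a general graph?
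2. Does every connected asymmetric graph have a plateau? This is not automatic, because the QAOA has hidden symmetries that do not come from the graph [7].
3. How much symmetry is needed to escape the plateau?

In this work we answer them as follows, for connected graphs other than paths and cycles.

1. The circuit generates the full unitary, orthogonal or symplectic group on the subspace it explores. This gives an exact formula for the prior (Theorem 1).
2. On all asymmetric graphs the gradients decay faster than any polynomial (Corollary 2). On bounded-degree graphs in which a constant fraction of the vertices have degree at least three, they decay exponentially (Theorem 3).
3. Escaping the plateau requires a permutation symmetry among linearly many identical blocks. Such blocks must cover almost the whole graph (Theorem 2).

Throughout, the angles are uniformly random and the depth tends to infinity at fixed $N$. We do not bound the depth at which the limit is reached. Shallow circuits can behave differently [14].

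### 1.1 Related work

The variance of a deep circuit can be expressed through its dynamical Lie algebra [4–6]. When every gate has its own angle, this algebra is known for all graphs [7, 8].

For the standard ansatz with two angles per layer, the algebra is known for paths [7], cycles [10] and complete graphs [11]. Kazi et al. [7] found hidden symmetries (see also [9]) and conjectured that they have little effect on most graphs.

The closest result is by Mao, Yuan, Allcock and Zhang [12]. They prove exponential decay for almost all graphs, for generic edge weights and for several explicit families. They do so by showing that the two generators produce every individual gate. Any automorphism or hidden symmetry rules this out. Our arguments never isolate an individual gate, which is why they apply to all graphs.

We use several known ideas. The absence of cancellations in nested Ising commutators is due to Cao [15], and the underlying moves on Pauli strings are those of the multi-angle classification [7, 8]. We use Dynkin's table of indices [16] and two forms of the regularity lemma [19, 20]. Lemma 6 is a version of an observation of Gajarský et al. [17]. Theorem 2 resembles structure theorems for graph classes of slow growth [18]. Corollary 3 bears on the question of whether trainability implies classical tractability [13].

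### 1.2 Notation

The graph $G=(V,E)$ is simple and has $N$ vertices and $M$ edges. The degree of $v$ is $d_v$, and $\deg_S(v)$ is its number of neighbors in $S\subseteq V$. A *branch vertex* has degree at least three. Computational basis states are written $|S\rangle$. For $a,b\in\mathbb F_2^V$ we write $X^a$ and $Z^b$ for the corresponding products of Pauli matrices, and $|+\rangle$ stands for $|+\rangle^{\otimes N}$.

## 2 The QAOA and its ergodic limit

Put $B=\sum_vX_v$ and $C=\sum_{uv\in E}Z_uZ_v$. The mixing and problem Hamiltonians are $H_b=-B/2$ and $H_c=(C-M)/2$. The cost function is

$$
F(\boldsymbol\theta)=\langle\boldsymbol\theta|H_c|\boldsymbol\theta\rangle,\qquad
|\boldsymbol\theta\rangle=\prod_{l=1}^L e^{i\theta_{2l-1}H_b}e^{i\theta_{2l}H_c}|+\rangle .
$$

The angles are independent and uniform in $[0,2\pi)$, and $\langle\cdot\rangle_{\boldsymbol\theta}$ denotes their average. Shifting one angle by $x$ gives a trigonometric polynomial $F(x)=\sum_kc_ke^{ikx}$. The prior of [1] consists of the numbers $2\langle|c_k|^2\rangle_{\boldsymbol\theta}$.

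Averaging one angle acts on two copies of the state as an orthogonal projector. Alternating two orthogonal projectors converges to the projector onto their common range. Hence, as $L\to\infty$, second moments converge to Haar averages over the closed group generated by the gates. We call this the *ergodic limit* and write

$$
\mathcal V(G)=\lim_{L\to\infty}\operatorname{Var}_{\boldsymbol\theta}F .
$$

All frequencies are at most $N^2$. By Parseval's identity, the mean square of every partial derivative is at most $N^4\operatorname{Var}_{\boldsymbol\theta}F$.

The *dynamical subspace* $\mathcal K$ is the smallest subspace that contains $|+\rangle$ and is invariant under $B$ and $C$. Let $D=\dim\mathcal K$. We record three facts.

- $\mathcal K$ is irreducible, because $|+\rangle\langle+|$ is a polynomial in $B$.
- All its vectors are invariant under $\operatorname{Aut}(G)$. So $D$ is at most the number of orbits of $\operatorname{Aut}(G)$ on vertex subsets.
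- If $G$ is connected, then $|\emptyset\rangle+|V\rangle\in\mathcal K$. Up to a scalar, this vector is the projection of $|+\rangle$ onto $\ker H_c$.

We call $G$ *admissible* if it is connected, has $N\ge16$, and is neither a path nor a cycle. Paths and cycles give free-fermion models with Lie algebras of dimension $O(N^2)$ [7, 10].

## 3 Priors in the ergodic limit

**Theorem 1.** *Let $G$ be admissible. Up to global phases, the gates generate on $\mathcal K$ the group*

- *$\mathrm{SO}(\mathcal K)$ if $G$ is bipartite with both sides of even size,*
- *$\mathrm{Sp}(\mathcal K)$ if $G$ is bipartite with both sides of odd size,*
- *$\mathrm{SU}(\mathcal K)$ otherwise.*

The proof is in Appendix A. Let $\mathfrak s$ be the complex Lie algebra of this group. Let $\sigma^2$ be the variance of $H_c$ in the maximally mixed state on $\mathcal K$.

**Corollary 1.** *For admissible $G$,*

$$
\mathcal V(G)=\frac{\sigma^2}{D+1}\quad(\mathrm{SU},\mathrm{Sp}),\qquad
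\mathcal V(G)=\frac{\sigma^2}{D-1}\quad(\mathrm{SO}).
\tag{1}
$$

*Consider a gate with generator $H$, and let the depths before and after it tend to infinity. Then, for $k\ne0$,*

$$
\langle|c_k|^2\rangle_{\boldsymbol\theta}\to
\frac{\dim\{Y\in\mathfrak s:[H,Y]=kY\}}{\dim\mathfrak s}\,\mathcal V(G).
\tag{2}
$$

*Proof.* Let $\rho$ and $O$ be the Hilbert–Schmidt projections of $|+\rangle\langle+|$ and $H_c|_{\mathcal K}$ onto $\mathfrak s$. The adjoint representation is irreducible, so their Haar-random conjugates have isotropic covariance in $\mathfrak s$. As in [5, 6], this gives $\mathcal V=\|\rho\|_2^2\|O\|_2^2/\dim\mathfrak s$, where $\|O\|_2^2=D\sigma^2$.

For SU we have $\|\rho\|_2^2=1-1/D$ and $\dim\mathfrak s=D^2-1$. For Sp and SO we have $\rho=\frac12(|+\rangle\langle+|-|-\rangle\langle-|)$ and $\dim\mathfrak s=D(D\pm1)/2$. This proves (1).

The coefficient $c_k$ is the inner product of independent conjugates of $\rho$ and $O$ after projection onto one eigenspace of $\operatorname{ad}H$. Isotropy gives (2). ∎

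For SU, the numerator in (2) is $\sum_{\lambda-\lambda'=k}D_\lambda D_{\lambda'}$, where $D_\lambda$ is the multiplicity of $\lambda$ in $H|_{\mathcal K}$. The 2-design calculation of [1] is thus exact once all traces are taken over $\mathcal K$.

Since $1/(2D)\le\sigma^2\le M^2/4$, we obtain

$$
\frac1{2D(D+1)}\le\mathcal V(G)\le\frac{N^4}{D}.
\tag{3}
$$

The variance is therefore at least inverse polynomial exactly when $D$ is at most polynomial.

## 4 Size of the dynamical subspace

### 4.1 General graphs

We say that $G$ is a *$q$-flip* of $G'$ if it is obtained as follows. Partition the vertices into at most $q$ cells. Then exchange edges and non-edges between some pairs of cells and inside some cells. For example, complete graphs and stars are 2-flips of edgeless graphs.

**Theorem 2.** *For all $k,\varepsilon>0$ there is a constant $q$ with the following property. Let $G$ be admissible with $\mathcal V(G)\ge N^{-k}$. Then $G$ is a $q$-flip of a graph in which all but at most $N^\varepsilon$ vertices lie in components of size at most $q$.*

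The proof is in Appendix C and uses the tools of Appendix B.

Theorem 2 has a converse up to the size of the exceptional set. The small components, with vertices colored by their cells, fall into boundedly many isomorphism types. Components of one type can be permuted freely. With $x$ exceptional vertices, counting orbits therefore gives $D\le2^xN^{O_q(1)}$. By (3), there is no plateau if $x=O(\log N)$.

**Corollary 2.** *Along every sequence of admissible graphs with $N\to\infty$ and $\log|\operatorname{Aut}(G)|=o(N\log N)$,*

$$
\mathcal V(G)=N^{-\omega(1)} .
$$

*In particular, this holds for all connected asymmetric graphs. Conversely, for every $c>0$ there is a sequence of admissible graphs with $|\operatorname{Aut}(G)|\le N^{cN}$ and $\mathcal V(G)\ge N^{-O(1)}$.*

*Proof.* Suppose that $\mathcal V\ge N^{-k}$ along a subsequence. Theorem 2 with $\varepsilon=1/2$ gives $\Omega(N)$ components of one colored type. Every permutation of these is an automorphism of $G$, so $|\operatorname{Aut}(G)|=N^{\Omega(N)}$.

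For the converse, fix $\ell\ge1/c$ and attach $(N-1)/\ell$ paths of $\ell$ vertices to one center. This tree has $((N-1)/\ell)!\le N^{cN}$ automorphisms and at most $2N^{2^\ell}$ orbits of subsets. ∎

**Corollary 3.** *For all $k,\varepsilon>0$, a classical algorithm solves MaxCut in time $2^{N^\varepsilon}N^{O(1)}$ on all admissible graphs with $\mathcal V(G)\ge N^{-k}$.*

*Proof.* The flip is constructed in polynomial time in Lemma 6. The cut value of $S$ is a function of the numbers of vertices of $S$ in the cells, plus one term for each component of $G'$. Enumerate the subsets of each component. Combine the components by dynamic programming over the at most $(N+1)^q$ vectors of cell counts. ∎

### 4.2 Sparse graphs

Intermediate decay rates do occur. The complete multipartite graph with $\sqrt N$ parts of size $\sqrt N$ has $D\le4^{\sqrt N}$, and $D$ is superpolynomial by Lemma 5. For sparse graphs we obtain explicit rates.

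**Theorem 3.** *Let $G$ be connected.*

1. *If $G$ has maximum degree $\Delta\ge2$, then $\log_2D\ge\lfloor(N/4\Delta^2)^{1/3}\rfloor$.*
2. *For every $\Delta$ there is $c_\Delta>0$ such that the following holds. If $G$ has a connected induced subgraph with maximum degree at most $\Delta$ and with $n$ branch vertices, then $D\ge2^{c_\Delta n}$.*

Degrees in part 2 are measured in the subgraph. The proof is in Appendix D. Part 2 covers square and heavy-hexagon lattices, as well as all connected graphs with degrees between $3$ and $\Delta$.

### 4.3 Summary of the regimes

| Admissible graphs | $\mathcal V(G)$ |
|---|---|
| Bounded flips of graphs with bounded components | $\ge N^{-O(1)}$ |
| At most $N^{o(N)}$ automorphisms, any density | $N^{-\omega(1)}$ |
| Maximum degree at most $N^{1/2-\varepsilon}$ | $2^{-N^{\Omega(1)}}$ |
| Bounded degree, $\Omega(N)$ branch vertices | $2^{-\Theta(N)}$ |

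## 5 Application to gradient estimation

### 5.1 The measurement budget

The estimators of [1] approximate $\delta=F'(0)$ by $\hat\delta=\sum_iw_iy_i$. Here $y_i$ is an empirical estimate of $f(x_i)=(F(x_i)-F(-x_i))/2$. In their noise model, $m$ rounds with single-shot variance $\sigma_s^2$ give a statistical variance of at least $\sigma_s^2\|w\|_1^2/m$. The figure of merit is the relative correlation

$$
\Omega_{\rm rel}^2=\frac{\langle\hat\delta\delta\rangle^2}{\langle\delta^2\rangle\langle\hat\delta^2\rangle}.
$$

In the ergodic limit, $\langle f(x)^2\rangle_{\boldsymbol\theta}\le\mathcal V$ for every $x$. The Cauchy–Schwarz inequality then gives $\Omega_{\rm rel}^2\le m\mathcal V/\sigma_s^2$. Taking for $\sigma_s^2$ its ensemble mean $\sigma^2-\mathcal V$ and using (1), we find

$$
\Omega_{\rm rel}^2\le\frac m{D-2}.
$$

Our lower bounds on $D$ are thus lower bounds on the budget needed for constant correlation. They hold for every choice of weights and measurement positions.

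### 5.2 Random graphs with $M=2N$

The simulations in [1] use uniformly random graphs with $M=2N$ edges. We claim that, with high probability, the giant component has $\mathcal V=2^{-\Omega(N)}$.

Standard estimates [21] give constants $\alpha$ and $\Delta$ such that, with high probability:

- every set of $s\le\alpha N$ vertices spans at most $5s/4$ edges;
- the vertices of degree above $\Delta$ meet at most $N/4$ edges.

Delete the vertices of degree above $\Delta$. The remaining edges outnumber the remaining vertices by at least $3N/4$. Components with at most $\alpha N$ vertices contribute at most $N/4$ to this excess. So one of the at most $1/\alpha$ larger components has excess at least $\alpha N/2$, and hence at least $\alpha N/\Delta$ branch vertices. It is an induced subgraph of the giant component, and Theorem 3 proves the claim.

The cost function is additive over components. At large $N$, any inverse-polynomial contribution to the ergodic prior of a typical instance therefore comes from its small components. The automorphisms of the giant component do not produce one.

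## 6 Conclusion and outlook

For every admissible graph, the ergodic assumption holds on the dynamical subspace, with the group given by Theorem 1. This subspace can have polynomial dimension only in the presence of a macroscopic permutation symmetry. Hidden symmetries alone never remove the plateau.

Three questions remain open.

- Is the decay exponential on every connected asymmetric graph? In general we prove only superpolynomial decay.
- Is $D$ polynomially related to the number of orbits of vertex subsets? This would close the gap between Theorem 2 and its converse.
- At what depth do the priors of a general graph approach (2)?

## 7 List of symbols

- $B,C$: sums of the mixing and coupling terms
- $\mathcal K,D$: dynamical subspace and its dimension
- $\mathfrak s$: complex Lie algebra generated on $\mathcal K$, without scalars
- $\mathcal V(G)$: variance of the cost function in the ergodic limit
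- $\sigma^2$: variance of the spectrum of $H_c$ on $\mathcal K$

# Appendices

## A The generated group: proof of Theorem 1

Let $\mathfrak s$ be the complex Lie algebra generated by the traceless parts of $B|_{\mathcal K}$ and $C|_{\mathcal K}$. It is closed under adjoints. It is irreducible and traceless, hence semisimple.

Put $W=\lfloor N/2\rfloor$. *Level $j$* is the intersection of $\mathcal K$ with the eigenspace of $B$ spanned by the vectors $Z^b|+\rangle$ with $|b|=2j$. The space $\mathcal K$ is the sum of the levels $0,\dots,W$. Since

$$
|\emptyset\rangle+|V\rangle\ \propto\sum_{|b|\text{ even}}Z^b|+\rangle,
$$

level $j$ contains $\sum_{|b|=2j}Z^b|+\rangle$. In particular $D\ge W+1\ge9$. Level $0$ is one-dimensional, and so is level $W$ when $N$ is even. The eigenspaces of $\operatorname{ad}B$ give a grading $\mathfrak s=\bigoplus_j\mathfrak s_j$, where $\mathfrak s_j$ raises the level by $j$.

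### A.1 Elements of large degree

**Lemma 1.** *If $N$ is odd or $G$ is not bipartite, then $\mathfrak s_W\ne0$. Otherwise $\dim\mathfrak s_{W-1}\ge2$.*

*Proof.* The following commutators have nonnegative coefficients [15]:

$$
[B,X^aZ^b]=2\sum_{v:\,b_v=1}X^{a+e_v}Z^b,\qquad
[X^aZ^b,C]=2\sum_{uv\in E:\,a_u\ne a_v}X^aZ^{b+e_u+e_v}.
$$

Say that $v$ holds a *token* if $b_v=1$ and is a *hole* otherwise. The formulas describe two moves. One may change $a_v$ at a token. One may also toggle $b$ at both ends of an edge with $a_u\ne a_v$.

Suppose that a sequence of moves leads from a term of $C$ to $(a,b)$. The corresponding nested commutator $Y$ has nonnegative coefficients, and the coefficient of $X^aZ^b$ is positive. Since $\langle+|X^a=\langle+|$, the vector $Y^\dagger|+\rangle$ has a positive coefficient at $Z^b|+\rangle$. Hence $\mathfrak s_{|b|/2}\ne0$.

A token can hop to any adjacent hole after adjusting its own value of $a$. As $G$ is connected, the tokens can be moved to any set of the same size.

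An admissible graph has a branch vertex $o$. If there are at least three holes, place a token at $o$ and holes at three of its neighbors. Two of these neighbors, $p$ and $p'$, have the same value of $a$. Give $a_o$ the other value and apply the moves on $op$ and $op'$. This adds two tokens. Repeating the procedure leaves one hole if $N$ is odd, which proves that case. If $N$ is even, it leaves two holes.

Suppose that $N$ is even and $G$ is not bipartite. Each hop reverses the value of $a$ at the moving hole. A shortest odd cycle is induced, so it misses some vertex of $G$. Place one hole at that vertex and the other on the cycle. Moving the second hole around the cycle reverses its value. We can therefore bring the holes to adjacent vertices with different values of $a$. One more move fills both.

Suppose that $N$ is even and $G$ is bipartite. Each edge move changes the parity of the number of tokens on one side. All strings in a given nested commutator therefore have the same parity. One additional hop gives a commutator of the opposite parity that also contains a string with two holes. Thus $\mathfrak s_{W-1}|+\rangle$ contains two nonzero vectors with disjoint supports. ∎

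### A.2 The algebra is classical

Decompose $\mathfrak s$ into simple ideals, and decompose $\mathcal K$ into the corresponding tensor factors. Up to a constant, the level operator is a sum of operators on the factors. Their spectral widths $W_i$ are integers with sum $W$. They are positive because level $0$ is one-dimensional. The $i$-th ideal has no element of degree above $W_i$.

If $\mathfrak s_W\ne0$, there is only one factor. Otherwise $N$ is even and $\dim\mathfrak s_{W-1}\ge2$. Having several factors would then force exactly two, of widths $W-1$ and $1$. Every element of $\mathfrak s_{W-1}$ would map the lowest level of the first factor to its highest level and annihilate the other levels. Both extreme levels are one-dimensional, so $\dim\mathfrak s_{W-1}\le1$, a contradiction. Hence $\mathfrak s$ is simple.

Choose a Cartan subalgebra and positive roots for which the traceless level operator is dominant. The highest root vector $e$ then has maximal degree. If this degree is $W$, then $e$ has rank one. Otherwise $N$ is even, and $e$ only maps level $0$ to level $W-1$ and level $1$ to level $W$. In both cases $e^2=0$ and $\operatorname{rank}e\le2$.

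Under the $\mathfrak{sl}_2$ of the highest root, $\mathcal K$ thus consists of singlets and at most two doublets. This means that its Dynkin index is at most two, in the normalization where the defining representation of $\mathfrak{sl}_n$ has index one.

By [16], the image of a nontrivial irreducible representation of index at most two is the full $\mathfrak{sl}$, $\mathfrak{sp}$ or $\mathfrak{so}$ of the representation space, with two exceptions. These are $G_2$ in dimension $7$ and $\mathfrak{spin}_7$ in dimension $8$. Both are excluded by $D\ge9$.

### A.3 Determining the type

Let $G$ be bipartite with $N$ even, and let $a$ be the indicator vector of one side. The operator $Q=Z^{\otimes N}X^a$ anticommutes with the symmetric matrices $B$ and $C$. So the bilinear form $\psi^TQ\phi$ is invariant. It pairs level $0$ nontrivially with level $W$, and it is therefore nondegenerate on $\mathcal K$. Since $Q^T=(-1)^{|a|}Q$, the type is as claimed.

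Conversely, suppose that $\mathfrak s$ preserves a nondegenerate bilinear form. By Schur's lemma there is an antiunitary $J$ on $\mathcal K$ that reverses the signs of the traceless parts of $B$ and $C$. It reflects both spectra about their midpoints. Put $u=M-\operatorname{MaxCut}(G)$. Both extreme eigenvalues of $C$ occur in $\mathcal K$, so

$$
JCJ^{-1}=2u-C .
$$

The unit vector $\psi=J|+\rangle$ spans level $W$ and satisfies $\langle\psi|C|\psi\rangle=2u$. If $N$ is even, then $\psi\propto|-\rangle^{\otimes N}$. Hence $u=0$ and $G$ is bipartite.

Suppose that $N$ is odd. Then $\psi$ is the uniform superposition of the one-hole states. The compression of $C$ to these states is the adjacency matrix, and $\psi$ is an eigenvector of it. Thus $G$ is regular of degree $d=2u$.

The vector $B(|\emptyset\rangle+|V\rangle)$ is supported on cuts of size $d$. The map $J$ sends $|\emptyset\rangle+|V\rangle$ to a multiple of the sum $\zeta$ of all maximum cuts, and $JBJ^{-1}=2-B$. So $(2-B)\zeta$ is supported on cuts of size $\operatorname{MaxCut}(G)-d$.

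The entries of $B\zeta$ involve no cancellations. Flipping one vertex of a maximum cut therefore changes the cut by $0$ or $-d$. Equivalently, each vertex meets either $u$ uncut edges or none. The two ends of an uncut edge then meet $2u-1$ of the $u$ uncut edges. This forces $u=1$ and $d=2$, so $G$ is a cycle, which is excluded. ∎

## B Tools for bounding the dimension

Let $G$ be connected. Identify $|S\rangle$ with the monomial $x^S$ in $\mathcal R=\mathbb C[x_v:v\in V]/(x_v^2)$. Let $U$ be multiplication by $\sum_vx_v$, so that $B=U+U^\dagger$. Let $K=-H_c$ be the operator that counts cut edges. Let $\mathcal T=\bigoplus_j\mathcal T_j$ be the smallest subspace that contains $1$ and is invariant under $U$ and $K$, graded by degree.

**Lemma 2.** $D\ge\sum_{j<N/2}\dim\mathcal T_j$.

*Proof.* Write an element of $\mathcal T_j$ as $p(U,K)1$, where each term of $p$ has $j$ factors $U$. The vector $p(B,K)(|\emptyset\rangle+|V\rangle)$ lies in $\mathcal K$. Project it onto the sets of size below $N/2$. The contribution of $|V\rangle$ vanishes, and what remains is $p(U,K)1$ plus terms of lower degree. Bases of the spaces $\mathcal T_j$ therefore lift to linearly independent vectors. ∎

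### B.1 Words

The *energy* of $v\in S$ is $d_v-2\deg_S(v)$. It is the amount by which the cut decreases when $v$ is removed from $S$. Removing all vertices of $S$ in some order and recording their current energies produces a *word* of $S$.

Fix a word. Consider the polynomial whose coefficient at $x^S$ is the number of removal orders of $S$ that produce this word. It lies in $\mathcal T$, because it is obtained from $1$ by alternating $U$ with spectral projectors of $K$.

**Lemma 3.** *Let $\mathcal S$ be a family of sets of size below $N/2$.*

*(a) Suppose that each $S\in\mathcal S$ lies in the support of a homogeneous element of $\mathcal T$ whose support contains at most $\kappa$ members of $\mathcal S$. Then $D\ge|\mathcal S|/\kappa$.*

*(b) $D$ is at least the number of distinct lexicographically largest words of the sets in $\mathcal S$. The same holds for the smallest words.*

*Proof.* For (a), choose among these elements a maximal family whose restrictions to $\mathcal S$ are linearly independent. Their supports cover $\mathcal S$. For (b), choose one set for each extremal word. The matrix of counts, indexed by these words and sets, is triangular with positive diagonal. In both cases, apply Lemma 2. ∎

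### B.2 Tree polynomials

The operator $\Lambda_vx^S=\deg_S(v)x^S$ is a derivation of $\mathcal R$, and

$$
\operatorname{ad}_K^r(U)=\sum_vx_v(d_v-2\Lambda_v)^r .
$$

Take successive commutators of this operator with the multiplication operators $f_1,\dots,f_r\in\mathcal R$. The result is multiplication by $r!(-2)^r\sum_vx_v\prod_i(\Lambda_vf_i)$.

For a rooted tree $R$ whose root has the subtrees $R_1,\dots,R_r$, define recursively

$$
f_R=\sum_vx_v\prod_{i=1}^r(\Lambda_vf_{R_i}).
$$

By induction, multiplication by $f_R$ is a polynomial in $U$ and $K$. Hence all products of the $f_R$ lie in $\mathcal T$.

The coefficients of $f_R$ are nonnegative. The coefficient of $x^S$ is positive exactly when $S$ *realizes* $R$. This means that $G[S]$ has a spanning tree that can be decomposed according to $R$: one deletes a vertex, assigns it to the root of $R$, and decomposes the remaining components according to $R_1,\dots,R_r$.

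Write $f_j$ for the polynomial of the path with $j$ nodes rooted at one end. With $A$ the adjacency matrix,

$$
f_j=\sum_{v_1,\dots,v_j}x_{v_1}\cdots x_{v_j}\prod_{l=2}^j\sum_{l'<l}A_{v_lv_{l'}} .
\tag{4}
$$

Its support consists of the connected sets of size $j$.

### B.3 Packing connected sets

**Lemma 4.** *Suppose that a graph has maximum degree at most $\Delta$, where $\Delta\ge2$, and that $n$ of its vertices lie in components of size at least $r$. Then it contains at least $n/(2\Delta r)^2$ connected $r$-sets that are pairwise disjoint and non-adjacent.*

*Proof.* Root a spanning tree of each such component. Repeatedly cut off a minimal rooted subtree with at least $r$ vertices. It has at most $\Delta r$ vertices, and fewer than $r$ vertices of the component remain at the end. This gives at least $n/(2\Delta r)$ pieces. Shrink each piece to a connected $r$-set. Each of these sets is adjacent to at most $\Delta r$ others, so a greedy choice keeps a fraction of at least $1/(2\Delta r)$. ∎

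## C General graphs: proof of Theorem 2

### C.1 Vertices with very different neighborhoods

**Lemma 5.** *For every $t\ge2$ there are $T$ and $c>0$ with the following property. If a connected graph has $T$ vertices whose neighborhoods pairwise differ in at least $n^2$ vertices, then $D\ge cn^{t-1}$.*

*Proof.* We choose, in this order, a small $\eta>0$ depending on $t$, a large $t'$, and $T=2^{t'}$. We may assume that $n$ is large in terms of these constants. All sets to which we apply Lemma 3 have $O(n)$ vertices, which is below $N/2$ because $N\ge n^2$.

**Many distinct degrees.** Suppose that $G$ has at least $n$ distinct degrees. Choose $\lfloor n/2t\rfloor$ vertices whose degrees differ pairwise by at least $2t$. In any $t$-subset of these, the energy of $v$ always lies in $(d_v-2t,d_v]$. A word therefore identifies the subset, and Lemma 3(a) gives $D\ge\binom{\lfloor n/2t\rfloor}{t}$. From now on, assume that there are fewer than $n$ distinct degrees.

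**Pools.** Call the $T$ given vertices *probes*. Classify the other vertices by their degree and by their neighbors among the probes. A class with at least $n/2^{T+1}$ vertices is a *pool*.

By the pigeonhole principle, any two probes differ on some pool. The probe–pool adjacency matrix thus has $T$ distinct rows with entries $0$ and $1$, so its rank is at least $t'$. Keep $t'$ pools whose columns are linearly independent. Trim each of them to $\lceil n/2^{T+1}\rceil$ vertices.

**Regularization.** We use two standard facts. For every $\epsilon>0$, each graph has a vertex subset of linear size that forms an $\epsilon$-regular pair with itself [19]. Also, any $t'$ disjoint sets have subsets of linear size that are pairwise $\epsilon$-regular [20].

Apply the first fact in each pool with a sufficiently small parameter, and then apply the second. Regularity passes to linear-size subsets, with a larger parameter. So all pairs of the resulting sets, including each set with itself, are $\epsilon$-regular.

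Delete the $O(t'\epsilon)$ fraction of vertices whose degree into one of the sets is atypical, and order each set at random. Take $\epsilon$ small and use Hoeffding's inequality. We obtain ordered sets $Q_i$ of a common size $m=\Theta(n)$ and symmetric densities $\rho_{ij}$ with the following property. Every $u\in Q_i$ has $\rho_{ij}y\pm\eta m/4t$ neighbors among the first $y$ vertices of $Q_j$, for all $j$ and $y$.

By Ramsey's theorem, for large $t'$ we can keep $t$ pools such that all $\rho_{ii}$ are within $\eta/4t$ of one number $\alpha$. We can also require all $\rho_{ij}$ with $i\ne j$ to be within $\eta/4t$ of one number $\beta$.

For $y\in\{0,\dots,m\}^t$, let $S(y)$ consist of the first $y_j$ vertices of each $Q_j$. Let $d_i$ be the common degree in $G$ of the vertices of $Q_i$. Then every vertex of $Q_i\cap S(y)$ has energy

$$
d_i-2(\alpha-\beta)y_i-2\beta\sum_jy_j\ \pm\ \eta m .
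\tag{5}
$$

**Case 1: $|\alpha-\beta|\ge1/4$.** Suppose first that $\alpha>\beta$, and number the pools so that $d_1\ge\dots\ge d_t$. Put $h_i=100^{i-t}m/2$, and let $y_i$ range over the integers in $[h_i,2h_i]$. Take $\eta$ small enough that $\eta m\le h_1$.

The lexicographically largest word always removes a vertex of largest energy. Suppose that exactly the pools $Q_1,\dots,Q_{i-1}$ have been removed, and let $g_i$ be the central value in (5) for $Q_i$ at that time. The central values of all later pools are at most $g_i-49h_i$.

Removing vertices of $Q_i$ raises any energy by at most $4h_i$ in total. During this stage, the energies in $Q_i$ therefore stay in $[g_i-h_i,g_i+5h_i]$. The energies in later pools stay at most $g_i-44h_i$. Hence all of $Q_i$ is removed next.

The letters of stage $i$ lie within $6h_i$ of its first letter, and the letter that follows the stage is at least $43h_i$ lower. So the word determines $y$. Lemma 3(b) gives $D=\Omega(m^t)$.

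If $\alpha<\beta$, number the pools so that $d_1\le\dots\le d_t$ and use the smallest word. The energies in later pools now stay at least $g_i+48h_i$, and the same conclusion follows.

**Case 2: $|\alpha-\beta|<1/4$.** The columns of the $t$ pools are independent, so some $t$ probes give an invertible submatrix. At most one of its rows is constant. Keep $t-1$ probes with nonconstant rows $p_1,\dots,p_{t-1}$, and add them to every $S(y)$. This shifts (5) by a constant for each pool.

The energy of probe $i$ is an affine function of $y$ with gradient $-2p_i$. The row $p_i$ contains both $0$ and $1$. Its gradient therefore differs by at least $3/4$ in some coordinate from the gradient of each central value in (5). It also differs by $2$ in some coordinate from the gradient of any other probe.

A volume estimate now gives a point $y^0\in[m/4,3m/4]^t$ with the following property. Each probe energy differs by at least $c_1m$ from all other probe energies and all central values. Here $c_1\in(0,1)$ depends only on $t$. Take $\eta\le c_1/10$.

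Let $y$ range over a cube of $r^t$ integer points around $y^0$, where $r=\lfloor c_1m/100t\rfloor$. Throughout the first $t-1$ removals, probe $i$ is the only vertex whose energy can be within $c_1m/2$ of the energy of probe $i$ at $y^0$.

Choose a word of $S(y)$ that begins by removing the probes in order. If $S(y')$ also has this word, it must begin by removing the same probes. Hence $p_i\cdot y'=p_i\cdot y$ for all $i$. These equations define a line, which contains at most $r$ points of the cube. Lemma 3(a) gives $D\ge r^{t-1}$. ∎

### C.2 Reduction to small degree

**Lemma 6.** *Suppose that $G$ has no $T$ vertices whose neighborhoods pairwise differ in at least $n^2$ vertices. Put $q_0=T2^T$. Then $G$ is a $q_0$-flip of a graph with maximum degree at most $3q_0n^2$. The flip can be found in polynomial time.*

*Proof.* Greedily choose a maximal family of such vertices, and call its members representatives. Assign to each vertex a representative whose neighborhood differs from its own in fewer than $n^2$ vertices. Define the cells by the assigned representative and by the adjacency to all representatives.

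For cells $I$ and $J$, the representative of $I$ is adjacent to all of $J$ or to none of it. Record this as $\pi(I,J)\in\{0,1\}$. The adjacency of each $u\in I$ deviates from $\pi(I,\cdot)$ at fewer than $n^2$ vertices.

Suppose that $\pi(I,J)\ne\pi(J,I)$. Then every pair in $I\times J$ is a deviation for one of its ends. Hence $|I||J|\le n^2(|I|+|J|)$, and the smaller cell has at most $2n^2$ vertices.

For each pair of cells with $|I|\le|J|$, breaking ties arbitrarily, flip the pair when $\pi(I,J)=1$. A vertex then has fewer than $n^2$ neighbors that come from its own deviations, and at most $2n^2$ further neighbors in each cell. ∎

### C.3 Many copies of one block

**Lemma 7.** *Let $s\ge3$, and suppose that a connected graph $G$ has distinct vertices $(i,a)$ for $i\le n$ and $a\le s$. Assume that the adjacency between any two of them has the form*

$$
A_{(i,a),(j,b)}=P_{ab}+\delta_{ij}E_{ab}.
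$$

*Assume also that the nonzero entries of $E$ form either a tree on $\{1,\dots,s\}$ or a complete graph with equal weights. Then $D\ge(n/s^2)^s$.*

*Proof.* Set the variables of all other vertices to zero. For nonempty $J\subseteq\{1,\dots,s\}$, put

$$
z_J=\sum_i\prod_{a\in J}x_{(i,a)} .
$$

The monomials in the $z_J$ of degree at most $n$ in $x$ are linearly independent. Indeed, associate with a monomial the set that places its factors in different copies $i$. Another monomial can be nonzero on this set only if it has more factors. The evaluation matrix is therefore triangular.

Expand (4) as a sum over trees, and replace each edge factor by $P+\delta E$. In each term, the edges that carry $\delta E$ split the tree into groups, each confined to one copy. Summing over the copy of each group gives a factor $z_J$ or zero. Thus $f_j$ is a polynomial in the $z_J$ without constant term.

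Its linear part consists of the terms in which every edge carries $\delta E$. For $j\le s$, take a set $J$ of size $j$ that is connected in $E$. All spanning trees of $J$ have the same product of weights, so the coefficient of $z_J$ is nonzero.

The linear parts of $f_1,\dots,f_s$ are nonzero and involve disjoint sets of variables. As formal polynomials in the $z_J$, the $f_j$ are therefore algebraically independent. The products $\prod_jf_j^{e_j}$ with $0\le e_j\le n/s^2$ have degree at most $n<N/2$, so they are linearly independent in $\mathcal T$. Lemma 2 completes the proof. ∎

### C.4 Completing the proof

By (3), $D\le N^{k+4}$. We may assume that $N$ is large, since otherwise we can take $q\ge N$.

Put $n=N^{\varepsilon/6}$ and choose $t$ with $(t-1)\varepsilon/6>k+4$. By Lemmas 5 and 6, $G$ is a $q_0$-flip of a graph $G'$ with maximum degree $O(N^{\varepsilon/3})$. The constant $q_0$ depends only on $k$ and $\varepsilon$.

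Choose $s\ge3$ with $s\varepsilon/3>k+4$. A large connected graph has large diameter or a vertex of large degree. By Ramsey's theorem, there is thus a constant $r$ such that every connected $r$-set of $G'$ contains $s$ vertices that induce a path, a star, or a clique inside one cell.

Suppose that more than $N^\varepsilon$ vertices lie in components of $G'$ of size at least $r$. Lemma 4 gives $\Omega(N^{\varepsilon/3})$ such $s$-sets that are pairwise disjoint and non-adjacent in $G'$. A constant fraction of them are isomorphic as graphs colored by cells.

These sets satisfy the assumptions of Lemma 7. Here $P_{ab}\in\{0,1\}$ records whether the corresponding pair of cells is flipped, and $E_{ab}=1-2P_{ab}$ on the edges of $G'$. Hence $D=\Omega(N^{s\varepsilon/3})$, a contradiction. The theorem follows with $q\ge\max(q_0,r)$. ∎

## D Sparse graphs: proof of Theorem 3

### D.1 Proof of part 1

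Let $r=\lfloor(N/4\Delta^2)^{1/3}\rfloor$. Lemma 4 gives disjoint, non-adjacent connected sets $S_1,\dots,S_r$, which we shrink so that $|S_j|=j$. Their union has fewer than $N/2$ vertices.

For $J,J'\subseteq\{1,\dots,r\}$, consider the coefficient of $\prod_{j\in J}f_j$ at $\bigcup_{j\in J'}S_j$. It is positive if $J=J'$. It vanishes unless $J$, viewed as an integer partition, refines $J'$. The $2^r$ products are therefore linearly independent, and Lemma 2 applies. ∎

### D.2 A skeleton for part 2

Let $H$ be the induced subgraph. Distances and branch vertices refer to $H$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Delta$. We will choose a large $b$, then a small $\epsilon$, and then a large $\ell$, all depending only on $\Delta$. We may assume that $n$ is large.

Start with a set $S_0$ that consists of one branch vertex. As long as some shortest path from $S_0$ to a vertex contains $\ell$ branch vertices outside $S_0$, add that path up to its $\ell$-th such vertex. Suppose that $p$ paths are added.

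Every edge that leaves the final set starts at one of its $p\ell+1$ branch vertices. A breadth-first search from the final set then gives $n\le(p\ell+1)(1+\Delta^{\ell+1})$. So $p$ is at least a constant multiple of $n$.

The paths and their attaching edges form a spanning tree of $S_0$. Delete a centroid of this tree, and repeat this twice in each piece. This deletes $O(1)$ vertices and leaves $O(1)$ subtrees, each with at most $N/8$ vertices.

Call a vertex of $S_0$ *good* if it has distance more than $10$ from the starting vertex, from the ends of all paths, and from the deleted vertices. All but $O(p)$ vertices of $S_0$ are good.

**Claim.** The ball of radius $5$ around a good vertex meets $S_0$ in exactly $11$ consecutive vertices of its own path.

Indeed, each path is a shortest path, and its $i$-th vertex has distance $i$ from the set built before it. Earlier vertices are therefore too far away. A vertex of a later path inside the ball would be among the first five on that path. The good vertex would then be within distance $9$ of an end. This proves the claim.

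For large $\ell$, one of the subtrees contains $\Omega(p\ell)$ good branch vertices. From now on, $S_0$ denotes this subtree. A *junction* is a vertex of degree at least three in $H[S_0]$. By the claim, there are $O(p)$ junctions.

Mark every tenth good branch vertex along each path. The good vertices form $O(p)$ runs along the paths. Within each run, group consecutive marked vertices into *units* $(a_0,\dots,a_b)$. The number $m$ of units is at least $\Omega(p\ell/b)-O(p)$. For large $\ell$, we have $m\ge p$ and there are at most $\epsilon m$ junctions.

Each marked vertex $a$ has a neighbor $y(a)\notin S_0$. By the claim, these neighbors are distinct and pairwise non-adjacent. Since the path is a shortest path, all neighbors of $y(a)$ in $S_0$ lie among three consecutive vertices of it. Together with $y(a)$, these three vertices form a *gadget*.

For each unit choose $j\in\{1,\dots,b\}$, and add $y(a_0)$ and $y(a_j)$ to $S_0$. This defines a family $\mathcal S$ of $b^m$ sets, all of the same size, which is at most $N/4$. Each set has $2m$ gadgets, and exactly two of its edges leave each gadget.

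### D.3 A tree that almost identifies the set

For $S\in\mathcal S$, extend the spanning tree of $S_0$ by joining each added vertex $y(a)$ to $a$. Call these $2m$ vertices $a$ *anchors*. Anchors and junctions together are the *top* vertices. They include all vertices of degree at least three in this spanning tree.

Decompose the spanning tree recursively. In a component that contains top vertices, delete one that leaves at most half of them in each new component. To find it, prune and suppress the other vertices and take a centroid. Decompose components without top vertices arbitrarily.

Let $R$ be the resulting rooted tree, which is realized by $S$. Its nodes inherit the names *top* and *anchor*. Every anchor node has three children, since no neighbor of an anchor is a top vertex.

**Lemma 8.** *At most $C_0^m\,b^{C_0\epsilon m}$ members of $\mathcal S$ realize $R$, where $C_0$ depends only on $\Delta$.*

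*Proof.* For each $S'\in\mathcal S$ that realizes $R$, fix a realization. It consists of a spanning tree $Y$ of $H[S']$ and an assignment of the nodes of $R$ to vertices.

**Step 1: locating the top nodes.** In $H[S']$, contract each gadget. Also contract each maximal path of vertices that are neither junctions nor in gadgets. The resulting multigraph $\Gamma$ is the same for all $S'$ and has $O(m)$ vertices and edges. We show that the positions of the top nodes in $\Gamma$ have $2^{O(m)}$ possibilities.

Contract in $Y$ each component that lies inside one vertex of $\Gamma$. This gives a tree $\bar Y$. It is specified by the edges of $\Gamma$ that belong to $Y$ and by one bit for each contracted vertex, which says whether its two edges are joined inside it. So $\bar Y$ has $2^{O(m)}$ possibilities.

For a top node $\nu$, let $\bar Y_\nu$ be the image in $\bar Y$ of the vertices assigned to $\nu$ and its descendants. It is a subtree. Given $\bar Y_\nu$, the position $x$ of $\nu$ has at most $|\bar Y_\nu|$ possibilities. The image of each child is a union of components of $\bar Y_\nu-x$, possibly together with $x$. This leaves $O(1)$ possibilities for the children.

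The number of outcomes of such a sequence of choices is at most the largest product of the numbers of options along an outcome. It thus suffices to show that $\prod_\nu|\bar Y_\nu|=2^{O(m)}$ in every realization.

Consider the $s_i$ top nodes whose subtrees in $R$ contain at least $2^i$ and fewer than $2^{i+1}$ top nodes. By the halving rule these subtrees are disjoint, so $s_i\le3m/2^i$. Their images use disjoint edges of $\bar Y$. The sizes of the images therefore sum to at most $C_1m$ for a constant $C_1$, and their product is at most

$$
(C_1m/s_i)^{s_i}\le\exp\sqrt{C_1ms_i}=\exp\bigl(O(m2^{-i/2})\bigr).
$$

Multiplying over $i$ completes Step 1.

**Step 2: most units are intact.** A gadget contains at most one vertex of degree three in $Y$, because two such vertices would create a cycle. Deleting that vertex separates the two ends of the gadget in $Y$.

Each anchor node is assigned to a vertex of degree at least three in $Y$. This vertex is a junction or lies in a gadget. Hence all but $\epsilon m$ of the $2m$ gadgets contain an anchor node.

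For a unit, let $I$ be the path strictly between its two gadgets. Call the unit *intact* if the following three conditions hold:

- both gadgets contain an anchor node;
- no other top node lies in the gadgets or in $I$;
- $Y$ contains all edges of $I$.

Each of the first two conditions fails for at most $\epsilon m$ units. The number of failures of the third is at most the cycle rank of $H[S_0]$, which is $O(\epsilon m)$. So all but $O(\epsilon m)$ units are intact.

**Step 3: reading off the choices.** Delete all top nodes from $Y$. In an intact unit, the component that contains $I$ has between $|I|$ and $|I|+6$ vertices. The values of $|I|$ for different choices of $j$ differ by at least $8$. The size of this component therefore determines $j$.

The component corresponds to the subtree of a child of one of the two anchor nodes in the unit. The sizes of these subtrees are known from $R$. Given the data of Step 1, there are thus at most six candidates for $j$.

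We can now specify $S'$ by the data of Step 1, the set of intact units, one of six candidates for each intact unit, and $j$ itself for every other unit. This gives at most $2^{O(m)}b^{O(\epsilon m)}$ possibilities. ∎

Choose $b\ge4C_0^2$ and $\epsilon=1/(2C_0)$. Lemma 3(a), applied to the polynomials $f_R$, gives

$$
D\ge\frac{b^m}{C_0^m\,b^{m/2}}\ge2^m .
$$

Since $m\ge p$ and $p$ is at least a constant multiple of $n$, part 2 of Theorem 3 follows. ∎
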